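# Optimal Curation of Unknown Experts using Trials of Random Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing intermediaries often test workers before knowing how much work each of them can take on. In the bounded multi-armed bandit model of Tran-Thanh, Stein, Rogers and Jennings, this corresponds to an exploration phase that ignores the task limits. Those authors found that adaptive methods did not improve on uniform exploration. We determine the best of all such *limit-blind* methods, including the leading constant of its worst-case regret in large markets. When trials have a separate budget, adaptivity indeed gives no first-order gain, but uniform exploration is not optimal. It is optimal to give worker $i$ a number of trials proportional to $U_i^2/c_i^2$, where $c_i$ is the worker's cost and $U_i$ is uniform on $[0,1]$, and then to hire by lower confidence bounds. This matches the best fixed design with one third of its trial budget. When trials are paid from the project budget $B$, as in bounded ε-first, the optimal regret is asymptotically $(\frac{3}{16}dHB^2\ln K)^{1/3}$. Here $d$ is the spread of the quality-cost densities, $H=\sum_i1/c_i$, and $K$ is the ratio of labour supply to budget. The regret of the best fixed design is $18^{1/3}$ times as large.

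**Keywords:** Crowdsourcing, multi-armed bandits, task limits, randomised design, minimax regret

## 1. Introduction

Online labour markets give employers access to many experts whose quality is unknown. These experts charge different prices, and each can complete only a limited number of tasks. Tran-Thanh *et al.* [14] modelled this setting as a *bounded multi-armed bandit* (MAB). Their bounded ε-first algorithm tests all workers equally often and then spends the remaining budget by solving a bounded knapsack problem.

Testing everybody equally looks wasteful. However, when they replaced uniform exploration with Successive Rejects [1] or Hoeffding Races [11], performance did not improve. They suggested a reason: the best workers may have low limits, so the employer may need to know about the others too. Their evidence consisted of experiments and a comparison of upper bounds.

All three exploration methods choose whom to test without consulting the task limits. We call such methods *limit-blind*. This restriction arises naturally for *curated crowds*, where an intermediary vets workers before a project arrives and before their availability is known. Indeed, the limits could not be obtained from the marketplace data used in [14]. This raises a question: what is the best limit-blind way to explore, and is it uniform exploration?

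To answer it, we introduce *lottery exploration*, in which the length of each worker's trial is random. The intuition is as follows. Suppose that workers are ranked by lower confidence bounds of width $r$. A good worker can then be displaced by a rival who is worse by almost $r$. Now make the width $r/U$, with $U$ uniform on $[0,1]$. A rival who is worse by $\Delta$ wins with probability at most about $r/\Delta$, so the expected loss is still at most about $r$. However, the number of trials has been multiplied by $U^2$, whose mean is $1/3$.

We show that this saving holds for arbitrary task limits and that no larger saving is possible. In particular, for large markets we make the following contributions:

- We find the minimax regret of limit-blind exploration with a separate trial budget. A non-adaptive lottery attains it.
- We find the minimax regret of limit-blind ε-first algorithms. It is attained by a short pilot followed by a lottery.
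- We prove that the best fixed design needs three times the optimal trial budget, and that Successive Rejects needs $\Omega(\ln N)$ times that budget for $N$ workers.

As a by-product, we obtain the sharp minimax simple regret of non-adaptive sampling in ordinary bandits with many arms.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the algorithm and Section 5 proves its optimality. Section 6 compares it with other exploration policies, and Section 7 concludes.

## 2. Related Work

### 2.1. Crowdsourcing

The closest work is [14], from which we take the model, the two-phase structure and greedy exploitation. It proves an $O(B^{2/3})$ regret bound, but no lower bound. Zhou *et al.* [17] select a team of workers by adaptive testing. There, the set of feasible teams is known during testing, whereas here it is revealed afterwards.

### 2.2. Multi-Armed Bandits

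Algorithms that keep learning throughout the project can do better than $B^{2/3}$. Bandits with knapsacks [2] give regret $\tilde O(\sqrt B)$ when limits are proportional to $B$, and rotting bandits [12] cover arbitrary limits at unit costs. We do not improve those rates. Our subject is what can be achieved when learning must end before the limits come into play. For explore-first strategies without limits, see [5, 13].

In pure exploration with $T$ pulls, uniform allocation has simple regret $O(\sqrt{N\ln N/T})$ [3], and adaptive elimination removes the logarithm from the corresponding sample complexity [4]. Jamieson *et al.* [9] give lower bounds for procedures that sample all arms equally. Imbens *et al.* [8] show that adaptive designs dominate uniform allocation in a large-deviation sense. These gains from adaptivity rely on knowing which arms can eventually be used.

Selection by lower confidence bounds is standard in offline learning. Xiao *et al.* [16] analyse it for *fixed* sample sizes, and show that the minimax regret is then governed, up to logarithms, by the smallest sample. Our results show that this changes when the sample sizes are drawn at random.

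Finally, we borrow three classical ideas. The law of $1/U$ is the equal-revenue distribution of auction theory (see, e.g., [6]). The thresholds in Lemma 4 are Vickrey prices [15]. Lemma 9 is a change of measure in the style of Lai and Robbins [10].

## 3. Model Description

### 3.1. Bounded Multi-Armed Bandits

There are $N$ arms (workers) and a budget $B$. Arm $i$ has a known cost $c_i>0$ and a limit of $L_i$ pulls. Rewards are non-negative and independent, and those of arm $i$ are identically distributed with unknown mean $\mu_i$. We write

$$\rho_i=\frac{\mu_i}{c_i},\qquad w_i=\min\{c_iL_i,B\},\qquad C=\sum_ic_i,\qquad H=\sum_i\frac1{c_i},$$

and call $\rho_i$ the *density* and $w_i$ the *capacity* of arm $i$. The agent knows a number $K\in[1,N]$ with $\sum_iw_i\le KB$. The choice $K=N$ imposes no restriction.

If the agent spends $y_i$ on arm $i$, its regret is

$$\mathrm{OPT}-\mathbb E\langle\rho,y\rangle,\qquad \mathrm{OPT}=\max\Big\{\langle\rho,z\rangle:0\le z\le w,\ \sum_iz_i\le B\Big\}.$$

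We allow fractional pulls during exploitation. Both the optimum and our algorithm need at most one fractional pull, so all bounds carry over to the integer model up to an additive $\max_i\mu_i$.

### 3.2. Limit-Blind Crowdsourcing

A *limit-blind* algorithm has two phases. Exploration may be adaptive and randomised, and may stop early, but it does not see the limits. The limits, which were fixed in advance, are then revealed. The algorithm chooses $y$ as any randomised function of the limits and the exploration history. We consider two problems.

**Curation.** Rewards lie in $[0,1]$. Exploration has a separate budget $T$, and counts towards neither the reward nor the limits. The allocation must satisfy $0\le y\le w$ and $\sum_iy_i\le B$. For uniformity of notation, we put $x=0$.

**Hiring.** This is the ε-first setting. Exploration spends $x_i$ on arm $i$, with $\sum_ix_i\le\varepsilon B$, and it counts towards the budget, the reward and the limits. Thus $x\le y\le w$ and $\sum_iy_i\le B$. As in [14], the limits do not bind during exploration, which we ensure by assuming $c_iL_i\ge\varepsilon B$. Each arm's rewards lie in some interval of length one, and $\max_{i,j}|\rho_i-\rho_j|\le d$ for a known $d>0$.

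The *minimax regret* is the infimum, over limit-blind algorithms, of the supremum of the regret over all admissible reward distributions and limits.

## 4. The Lottery ε-First Algorithm

### 4.1. Lottery Exploration

The lottery has a parameter $\eta\in(0,1]$ and a scale $s_i>0$ for each arm. We draw independent uniform variables $U_i$ on $[0,1]$, put $V_i=\max\{U_i,\eta\}$, and pull arm $i$

$$n_i=\left\lceil\frac{V_i^2}{4c_i^2s_i^2}\right\rceil$$

times. With $\hat\mu_i$ the average of these rewards, the *score* of the arm is

$$\ell_i=\frac{\hat\mu_i}{c_i}-\frac{b}{2c_i\sqrt{n_i}},\qquad b=\sqrt{2\ln(K\lambda)},\qquad\lambda=1+\ln\frac1\eta. \tag{1}$$

Note that $\mathbb EV_i^2=(1+2\eta^3)/3$ and $\mathbb E[1/V_i]=\lambda$.

### 4.2. Score-Based Exploitation

Starting from $x$, we fill the arms in decreasing order of score until the budget or the supply runs out. Ties are broken in a fixed way. With the arms numbered in this order, the result is

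$$\mathrm{Greedy}(\ell,x)_i=\min\Big\{w_i,\ \max\Big\{x_i,\ B-\sum_{j<i}w_j-\sum_{j>i}x_j\Big\}\Big\}. \tag{2}$$

This vector maximises $\langle\ell,z\rangle$ subject to $x\le z\le w$ and $\sum_iz_i=\min\{B,\sum_iw_i\}$.

### 4.3. Choice of Scales

For curation, all arms use the scale

$$s=\sqrt{\frac{(1+3\eta)H}{12(T-C)}}. \tag{3}$$

Before pulling any arm, we redraw the vector $U$ until $\sum_ic_in_i\le T$.

For hiring, trials of poor workers are themselves a source of regret. If the project is staffed at some density, then the trials of all workers below that density were wasted, which leaves less room for selection errors. Better workers must therefore be measured more accurately.

To arrange this, a pilot pulls every arm $n_0=\lceil\sqrt B\rceil$ times. Let $\tilde\rho_i$ be the empirical densities, with any value more than $d$ below the largest raised to exactly $d$ below it. Number the arms so that $\tilde\rho_1\le\dots\le\tilde\rho_N$, and put

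$$Q=\frac{(1+2\eta^3)(b+\frac32)^2B^2}{12},\qquad\Lambda=(1+\eta)\Big(\frac98QHd\Big)^{1/3}.$$

For $i=1,\dots,N$, define

$$g_i=\Lambda-\sum_{j<i}m_j(\tilde\rho_i-\tilde\rho_j),\qquad m_i=\frac{Q}{c_ig_i^2},\qquad s_i=\frac{g_i}{(b+\frac32)B}. \tag{4}$$

Lemma 6 shows that $g_i>0$. The lottery then spends at most $c_i+m_i$ on arm $i$ in expectation, and never more than $c_i+3m_i$.

**Algorithm 1: Lottery ε-First**

*Exploration phase:*

1. For curation, set the scales by (3). For hiring, run the pilot and set them by (4).
2. Draw the counts $n_i$. For curation, redraw until they are affordable.
3. Pull each arm $i$ another $n_i$ times, and compute (1) from these pulls only.

*Exploitation phase:*

4. Observe the limits and allocate $y=\mathrm{Greedy}(\ell,x)$.

## 5. Performance Analysis

We first bound the regret of Algorithm 1 (Section 5.1), and then show that no limit-blind algorithm has a better leading constant (Section 5.2).

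### 5.1. Regret Bounds of Lottery Exploration

**Theorem 1.** *Suppose that $T>C$ and $\eta^3Hc_{\min}\ge1$. The curation regret of Algorithm 1 is at most*

$$(1+\eta)(b+3)\,B\sqrt{\frac{(1+3\eta)H}{12(T-C)}}.$$

**Theorem 2.** *Fix the costs, $K$, $d$ and $\eta$. Let $B\to\infty$ with $\varepsilon\to0$ and $\varepsilon B^{1/3}\to\infty$. Uniformly over rewards and limits, the hiring regret of Algorithm 1 is at most*

$$\Big(1+\frac3{2b+3}\Big)\Lambda+o(B^{2/3}).$$

The proofs rely on the following inequality.

**Theorem 3 (Hoeffding [7]).** *Let $\hat\mu$ be the average of $n$ independent variables with mean $\mu$ and values in an interval of length one, and let $Z=2\sqrt n(\hat\mu-\mu)$. For $z\ge0$, both $P(Z\ge z)$ and $P(Z\le-z)$ are at most $e^{-z^2/2}$.*

Let $y=\mathrm{Greedy}(\ell,x)$, $y^\circ=\mathrm{Greedy}(\rho,x)$ and $y^*=\mathrm{Greedy}(\rho,0)$. Then $\langle\rho,y^*\rangle=\mathrm{OPT}$, and (2) gives

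$$y_i^\circ\le\max\{y_i^*,x_i\}. \tag{5}$$

We need three auxiliary lemmas. The first charges each arm for its worst single level of underestimation, which can be much less than its expected underestimation.

**Lemma 4.** *Let the pairs $(x_i,\ell_i)$ be independent, with $0\le x\le w$ and $\sum_ix_i\le B$ surely. Suppose that $\Delta P(\ell_i\le\rho_i-\Delta)\le v_i$ for all $i$ and all $\Delta>0$. Then*

$$\mathbb E\langle\rho,y^\circ-y\rangle\le\sum_iy_i^*v_i+\sum_iw_i\,\mathbb E(\ell_i-\rho_i)_+.$$

**Lemma 5.** *Without redrawing, the scores (1) satisfy*

$$\sup_{\Delta>0}\Delta P(\ell_i\le\rho_i-\Delta)\le\Big(b+\frac32\Big)s_i,\qquad\mathbb E(\ell_i-\rho_i)_+\le\frac{3s_i}{2K}.$$

**Lemma 6.** *In (4), $\eta\Lambda/2\le g_i\le\Lambda$ for every $i$.*

**Proof of Lemma 4.** If $\sum_iw_i\le B$, then $y=y^\circ=w$. Otherwise, both vectors sum to $B$. Define

$$\phi_i(u)=\max\Big\{\sum_{j\ne i}\ell_jz_j:\ x_j\le z_j\le w_j,\ \sum_{j\ne i}z_j=B-u\Big\}.$$

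This function is concave and piecewise linear on the interval where the constraints are feasible. Put $p_i(u)=-\phi_i'(u)$ where the derivative exists, and $p_i(u)=+\infty$ elsewhere. For fixed $u$, the price $p_i(u)$ is independent of $\ell_i$.

Let $\alpha=(y^\circ-y)_+$, $\beta=(y-y^\circ)_+$ and $D=\sum_i\alpha_i=\sum_i\beta_i$. Consider an arm with $\alpha_i>0$. We make three observations.

First, the concave function $\ell_iu+\phi_i(u)$ is maximised over feasible $u\in[x_i,w_i]$ at $y_i$. Hence $\ell_i\le p_i(u)$ on $(y_i,y_i^\circ)$. Second, $y_i^\circ>x_i$, so $y_i^\circ\le y_i^*$ by (5). Third, $\beta_i=0$, so the point $z_j=y_j-\alpha_i\beta_j/D$ is feasible for $\phi_i(y_i^\circ)$. Therefore

$$\int_{y_i}^{y_i^\circ}p_i(u)\,du=\phi_i(y_i)-\phi_i(y_i^\circ)\le\frac{\alpha_i}D\langle\ell,\beta\rangle.$$

Summing over these arms, and then using the first two observations, we get

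$$\begin{aligned}\langle\rho,y^\circ-y\rangle&=\langle\rho,\alpha\rangle-\langle\ell,\beta\rangle+\langle\ell-\rho,\beta\rangle\\&\le\sum_i\int_0^{y_i^*}(\rho_i-p_i(u))_+\,\mathbf 1\{\ell_i\le p_i(u)\}\,du+\sum_iw_i(\ell_i-\rho_i)_+.\end{aligned}$$

Conditionally on $p_i(u)$, the integrand has expectation at most $v_i$. □

**Proof of Lemma 5.** We have $\ell_i-\rho_i=(Z_i-b)/(2c_i\sqrt{n_i})$, where $Z_i$ obeys Theorem 3 given $U_i$. Moreover, $1/(2c_i\sqrt{n_i})\le s_i/V_i$. Thus $\ell_i\le\rho_i-\Delta$ implies $-Z_i\ge\Delta U_i/s_i-b$, and so

$$P(\ell_i\le\rho_i-\Delta)\le\int_0^1e^{-(\Delta u/s_i-b)_+^2/2}\,du\le\frac{s_i}\Delta\Big(b+\sqrt{\pi/2}\Big).$$

Similarly,

$$\mathbb E(\ell_i-\rho_i)_+\le\mathbb E\Big[\frac{s_i}{V_i}\Big]\int_b^\infty e^{-z^2/2}dz\le s_i\lambda\sqrt{\pi/2}\,e^{-b^2/2}=\frac{s_i\sqrt{\pi/2}}K.$$

Both claims follow, since $\sqrt{\pi/2}<3/2$. □

**Proof of Lemma 6.** Suppose inductively that $g_1,\dots,g_{i-1}>0$, and let

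$$G(t)=\Lambda-\sum_{j<i}m_j(t-\tilde\rho_j)_+.$$

Then $G$ is non-increasing, and $G(\tilde\rho_j)=g_j$ for $j\le i$. For any $t\in[\tilde\rho_1,\tilde\rho_i]$ with $G(t)>0$,

$$\frac89\int_{\tilde\rho_1}^t\big((G^{3/2})'\big)^2=\int_{\tilde\rho_1}^tG'\,(G^2)'=\sum_{j:\tilde\rho_j<t}m_j\big(g_j^2-G(t)^2\big)\le QH.$$

Since $t-\tilde\rho_1\le d$, the Cauchy–Schwarz inequality gives

$$\Lambda^{3/2}-G(t)^{3/2}\le\sqrt{9QHd/8}=\big(\Lambda/(1+\eta)\big)^{3/2}.$$

Hence $G(t)\ge\Lambda(1-(1+\eta)^{-3/2})^{2/3}\ge\eta\Lambda/2$. By continuity, $G$ cannot reach zero on $[\tilde\rho_1,\tilde\rho_i]$, so the bound holds at $t=\tilde\rho_i$. □

**Proof of Theorem 1.** First consider the lottery without redrawing, ignoring the trial budget. Here $y^\circ=y^*$, so Lemmas 4 and 5 bound the regret by $(b+3)Bs$.

By (3), the draw is affordable whenever $X=\sum_iV_i^2/c_i$ is at most $(1+3\eta)H/3$. We have $\mathbb EX\le(1+2\eta)H/3$. As $V_i^2$ is a 1-Lipschitz function of $U_i^2$, its variance is at most $4/45$, so $\operatorname{Var}X\le4H/(45c_{\min})$. By the one-sided Chebyshev inequality, the draw is affordable with probability at least

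$$\Big(1+\frac{\operatorname{Var}X}{(\eta H/3)^2}\Big)^{-1}\ge\frac1{1+\eta}.$$

Redrawing conditions on this event. Since $\mathrm{OPT}-\langle\rho,y\rangle\ge0$, it multiplies the regret by at most $1+\eta$. □

**Proof of Theorem 2.** By Lemma 6, $\sum_im_i=O(B^{2/3})$ for every outcome of the pilot. Thus exploration costs at most $\varepsilon B$ for large $B$. Let $\xi=\max_i|\tilde\rho_i-\rho_i|$. Raising the low estimates does not increase this maximum, so $\mathbb E\xi\le H/(2\sqrt{n_0})$. We now condition on the pilot, after which the pairs $(x_i,\ell_i)$ are independent.

Let $\bar y$ be $\mathrm{Greedy}(\rho,0)$ computed with budget $(1-\varepsilon)B$ and the same capacities. By (2), $\bar y\le y^\circ$ and $\bar y\le y^*$, and $\sum_i(y_i^*-\bar y_i)\le\varepsilon B$. Among the arms with $\bar y_i>0$, let $\theta$ be the smallest density, and let $i_0$ maximise $g_i$. Lemmas 4 and 5, with $v_i=g_i/B$, give

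$$\mathbb E\langle\rho,y^\circ-y\rangle\le g_{i_0}+\varepsilon\Lambda+\frac{3\Lambda}{2b+3}. \tag{6}$$

Every arm with $\rho_i>\theta$ is full in $\bar y$, and hence in both $y^*$ and $y^\circ$. These two vectors have the same sum, so (5) yields

$$\langle\rho,y^*-y^\circ\rangle=\sum_j(\theta-\rho_j)_+(y_j^\circ-y_j^*)\le\sum_jx_j(\theta-\rho_j)_+. \tag{7}$$

Now $\mathbb Ex_j\le c_j(n_0+1)+m_j$, and $(\theta-\rho_j)_+\le\min\{d,\ (\tilde\rho_{i_0}-\tilde\rho_j)_++2\xi\}$. By (4), the expectation of (7) is therefore at most

$$\Lambda-g_{i_0}+2\xi\sum_jm_j+dC(n_0+1).$$

Adding (6) cancels $g_{i_0}$. Averaging over the pilot completes the proof. □

### 5.2. Optimality among Limit-Blind Algorithms

Fix $\delta\in(0,1)$ and $\kappa\ge1$. From now on, we assume that $c_{\max}\le\kappa c_{\min}$ and $K_0\le K\le N$, where $K_0$ is a sufficiently large constant depending only on $\delta$ and $\kappa$. Our main results are the following.

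**Theorem 7.** *If $T\ge K_0C\ln K$, the minimax curation regret lies within a factor $1\pm\delta$ of*

$$B\sqrt{\frac{H\ln K}{6T}}.$$

**Theorem 8.** *Fix the costs, $K$ and $d$, and let $\varepsilon\to0$ and $\varepsilon B^{1/3}\to\infty$ as $B\to\infty$. For all sufficiently large $B$, the minimax hiring regret lies within a factor $1\pm\delta$ of*

$$\Big(\frac3{16}\,dHB^2\ln K\Big)^{1/3}.$$

*The lower bound needs only $\varepsilon\to0$. For unit costs and $d$ sufficiently small in terms of $\delta$, it holds with Bernoulli rewards.*

For the lower bounds, let $J=\lceil20/\delta\rceil$ and

$$\gamma=\frac1J,\qquad k=\lceil K^{1-\gamma}\rceil,\qquad t(\Delta)=\frac{(1-4\gamma)\ln k}{2\Delta^2}.$$

Here $n_i$ denotes the total number of exploration pulls of arm $i$ by an arbitrary limit-blind algorithm.

A *regular* arm takes two values, $a_i$ and $a_i+1$, the larger with probability $\pi_i\in[\frac12,\frac12+\gamma]$. When $c_{\max}\Delta\le\gamma$, its *Δ-decoy* has probability $\pi_i-c_i\Delta$ instead. This lowers its density by $\Delta$.

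The *weight* of a set $S$ of arms is $H_S=\sum_{i\in S}1/c_i$. We divide the arms into $q\le1+\ln\kappa/\ln(1+\gamma)$ classes, within each of which costs differ by a factor of at most $1+\gamma$. A *block* is a set of $k/\gamma^2$ arms from one class. Since $Hc_{\min}\ge K/\kappa$, for large $K_0$ we have

$$H_S\le\frac{\kappa kH}{\gamma^2K}\le\frac{\gamma H}{q+J+1}\qquad\text{whenever }|S|\le k/\gamma^2. \tag{8}$$

To *plant* a block of regular arms at scale $v\le\gamma^2/c_{\max}$, choose disjoint subsets $D_1,\dots,D_J$ of size $k-1$ uniformly at random. Turn the arms of $D_j$ into $\Delta_j$-decoys, where $\Delta_j=v/(j\gamma)$. Then choose $I$ uniformly from the remaining arms of the block, and put $A_j=D_j\cup\{I\}$. Distributions outside the block are chosen independently. In *scenario $j$*, the limits are a fixed function of the set $A_j$. The joint law of $I$ and the exploration history is the same in every scenario, because exploration is limit-blind.

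**Lemma 9.** *Let $I$ be uniform on a fixed set $A$ of $k$ arms. Suppose that $I$ is regular and the other arms of $A$ are Δ-decoys, while the limits and all other distributions are fixed. Then*

$$\mathbb Ey_I/B\le P\big(c_I^2n_I>t(\Delta)\big)+\gamma.$$

**Lemma 10.** *Let a block $S$ be planted at scale $v$. Suppose that $\Delta_j\big((1-\gamma)B-\mathbb Ey_I\big)\le Bv$ in scenario $j$, for every $j$. Then*

$$\mathbb E\sum_{i\in S}c_in_i\ge(1-15\gamma)\frac{H_S\ln k}{6v^2}.$$

**Proof of Lemma 9.** Let $P_i$ be the law given $I=i$, and let $P_0$ be the law when all arms of $A$ are decoys. Let $W_i=dP_i/dP_0$ on the exploration history. As $\sum_iy_i\le B$,

$$\frac1k\sum_{i\in A}\mathbb E_i\big[y_i\mathbf 1\{W_i\le k^{1-\gamma}\}\big]\le k^{-\gamma}\,\mathbb E_0\sum_{i\in A}y_i\le k^{-\gamma}B.$$

The variable $\ln W_i$ is the sum of the first $n_i$ log-likelihood ratios of arm $i$. Put $\nu=\frac14-\gamma^2$. Under $P_i$, each term has mean

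$$\int_{\pi_i-c_i\Delta}^{\pi_i}\frac{\pi_i-u}{u(1-u)}\,du\le\frac{c_i^2\Delta^2}{2\nu}.$$

Its two values differ by at most $c_i\Delta/\nu$, so its variance is at most $c_i^2\Delta^2/(4\nu^2)$. A sum of at most $t(\Delta)/c_i^2$ terms therefore has mean at most $(1-2\gamma)\ln k$ and variance at most $3\ln k$. By Kolmogorov's maximal inequality,

$$P_i\big(W_i>k^{1-\gamma},\ c_i^2n_i\le t(\Delta)\big)\le\frac3{\gamma^2\ln k}.$$

For large $K_0$ we have $k^{-\gamma}+3/(\gamma^2\ln k)\le\gamma$, and the claim follows. □

**Proof of Lemma 10.** Condition on $A_j$, on the sets $D_{j'}$ with $j'\ne j$, and on the distributions outside $S$. Then $I$ is uniform on $A_j$, so Lemma 9 applies in scenario $j$. Averaging and using the hypothesis, we obtain

$$P\big(c_I^2n_I>(j\gamma)^2t(v)\big)\ge1-2\gamma-j\gamma,\qquad j=1,\dots,J.$$

All these inequalities concern the same distribution. Taking $j=\lceil u/\gamma\rceil$ gives $P(c_I^2n_I>u^2t(v))\ge1-3\gamma-u$ for $u\in(0,1]$. Hence

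$$\mathbb E[c_I^2n_I]\ge t(v)\int_0^12u(1-3\gamma-u)\,du=\frac{1-9\gamma}3\,t(v).$$

Given all the reward distributions, $I$ is independent of the exploration and uniform on at least $(1-\gamma)|S|$ arms. Let $\bar c$ be the largest cost in $S$. Then

$$\mathbb E\sum_{i\in S}c_in_i\ge\frac{(1-\gamma)|S|}{\bar c}\,\mathbb E[c_I^2n_I]\ge\frac{1-\gamma}{1+\gamma}H_S\,\mathbb E[c_I^2n_I].$$

Combining the last two displays proves the lemma. □

**Proof of Theorem 7.** For the upper bound, apply Theorem 1 with a small fixed $\eta$. As $K_0\to\infty$, we have $Hc_{\min}\to\infty$, $C/T\to0$ and $(b+3)/\sqrt{2\ln K}\to1$.

For the lower bound, suppose that the worst-case regret is at most $Bv$, where $v=(1-\delta)\sqrt{H\ln K/(6T)}$. Since $c_{\max}^2H\le\kappa^2C$, we have $c_{\max}v\le\kappa/\sqrt{K_0}\le\gamma^2$.

Cut each class into as many blocks as possible. By (8), the blocks have total weight at least $(1-\gamma)H$. Give the leftover arms reward zero. In a block with smallest cost $c'$, use Bernoulli arms with $\pi_i=c_i/(2c')$, which all have density $1/(2c')$. Plant every block independently at scale $v$.

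In scenario $j$ of a block, give capacity $B$ to the arms of $A_j$ and capacity zero to all others. This is admissible, as $k\le K$. Each unit of money not spent on $I$ loses at least $\Delta_j$, so $\Delta_j(B-\mathbb Ey_I)\le Bv$. Thus Lemma 10 applies to every block, and summing gives

$$T\ge(1-15\gamma)(1-\gamma)^2\frac{H\ln K}{6v^2}\ge\frac{1-17\gamma}{(1-\delta)^2}\,T>T,$$

a contradiction. □

**Proof of Theorem 8.** The upper bound follows from Theorem 2 with small $\eta$ and large $K_0$, because

$$\Lambda^3=\tfrac3{32}(1+\eta)^3(1+2\eta^3)(b+\tfrac32)^2\,dHB^2.$$

For the lower bound, suppose that the worst-case regret is less than $R=(1-\delta)(\frac3{16}dHB^2\ln K)^{1/3}$. We place blocks on a ladder of densities, and show that the spending forced at its levels produces regret at least $R$.

*The ladder.* Put $d'=(1-\gamma)d$ and $\theta_0=1/(2c_{\min})$. For $0\le r\le J$, let

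$$z_r=1-r\gamma,\qquad\theta_r=\theta_0+d'(1-z_r^{3/2}).$$

For $r<J$, let $\sigma_r=R\gamma/(\theta_{r+1}-\theta_r)$ and $M_r=\sigma_r-\sigma_{r-1}$, with $\sigma_{-1}=0$. Convexity of $z^{3/2}$ gives $M_r>0$. Summation by parts gives

$$\sum_{r'<r}M_{r'}(\theta_r-\theta_{r'})=R(1-z_r),\qquad0\le r\le J. \tag{9}$$

Put $Q'=(1-15\gamma)B^2\ln k/6$ and $h_r=M_rR^2z_r^2/Q'$. Summing by parts again and applying Cauchy's mean value theorem, we get

$$\sum_{r<J}h_r=\frac{R^3\gamma}{Q'd'}\sum_{r<J}\frac{z_r^2-z_{r+1}^2}{z_r^{3/2}-z_{r+1}^{3/2}}\le\frac{4R^3}{3Q'd'}\,\gamma\sum_{r<J}\sqrt{z_r}\le\frac{4R^3}{3Q'd'}\Big(\frac23+\gamma\Big).$$

Substituting $R$ and $Q'$, and using $20\gamma\le\delta$, yields

$$\sum_{r<J}h_r\le\frac{(1-\delta)^3(1+2\gamma)}{(1-16\gamma)(1-\gamma)}H\le(1-\gamma)H.$$

*The instances.* Set aside one arm, the *star*, and cut the rest into blocks. Assign blocks to each level $r<J$ until its weight reaches $h_r$. This is possible because, by (8), the star, the leftovers and the $J$ overshoots have total weight at most $\gamma H$.

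Give the arms at level $r$ density $\theta_r$, the star density $\theta_J$, and unused arms density $\theta_0$. A regular arm of density $\theta$ is obtained with $\pi_i=\frac12$ and $a_i=c_i\theta-\frac12\ge0$. For unit costs and $d\le\gamma$, we may instead take $a_i=0$ and $\pi_i=\theta$.

Plant each block at level $r$ independently at scale $v_r=Rz_r/B$. Since $v_r=O(B^{-1/3})$, for large $B$ the planting is valid and all densities lie in $[\theta_0-\gamma d,\theta_J]$, an interval of length $d$.

To *open* a set $A$ of at most $k$ arms, give its arms capacity $B$, and give every other arm the limit $\lceil\varepsilon B/c_i\rceil$. For large $B$, these other arms have total capacity at most $\gamma B$, so the limits are admissible. If $\theta$ is the largest density in $A$, then $\mathrm{OPT}=\theta B+\sum_iw_i(\rho_i-\theta)_+$. Consequently,

$$\mathrm{OPT}-\langle\rho,y\rangle\ge\theta\Big(B-\sum_iy_i\Big)+\sum_iy_i(\theta-\rho_i)_+. \tag{10}$$

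*The induction.* We claim that the expected exploration spending at level $r$ is at least $M_r$. Assume this for all lower levels. Take a block $S$ at level $r$, and let scenario $j$ open $A_j$, so that $\theta=\theta_r$.

Since $y\ge x$, equation (9) shows that the lower levels contribute at least $R(1-z_r)$ to the expectation of (10). In addition, at least $(1-\gamma)B-y_I$ is either unspent or spent on $D_j$, and each such unit loses at least $\Delta_j$. Therefore

$$\Delta_j\big((1-\gamma)B-\mathbb Ey_I\big)\le R-R(1-z_r)=Bv_r.$$

By Lemma 10, the expected spending on $S$ is at least $Q'H_S/(Rz_r)^2$. Summing over the blocks at level $r$ proves the claim.

Finally, open only the star. By (10) and (9) with $r=J$, the regret is at least $R$, a contradiction. □

## 6. Comparison with Other Exploration Policies

We now return to uniform exploration and Successive Rejects. A *fixed design* chooses the counts $n_i$ deterministically and in advance, as uniform exploration does. The lower bounds below hold for every exploitation rule.

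**Theorem 11.**

*(a) In the setting of Theorem 7, the minimax regret of fixed designs lies within a factor $1\pm\delta$ of $B\sqrt{H\ln K/(2T)}$.*

*(b) In the setting of Theorem 8, it lies within a factor $1\pm\delta$ of $\frac32(dHB^2\ln K)^{1/3}$.*

*(c) Let all costs be one and $\tau\ge200\ln K$. If a limit-blind algorithm always leaves at least $\lfloor N/2\rfloor$ arms with at most $\tau$ pulls each, its worst-case curation regret is at least $\frac B5\sqrt{\ln K/\tau}$.*

**Proof of Theorem 11.** For the upper bounds, use the lottery with $\eta=1$, no pilot, and common scale $s=\sqrt{H/(4(T-C))}$. This is a fixed design costing at most $T$. Lemmas 4 and 5 bound its curation regret by $(b+3)Bs$. In hiring, (7) adds at most $dT$, and we choose $T$ according to

$$\min_{T>0}\Big\{dT+B\sqrt{\frac{H\ln K}{2T}}\Big\}=\frac32(dHB^2\ln K)^{1/3}. \tag{11}$$

For the lower bounds, consider a fixed design costing at most $T$. By Markov's inequality, the arms with $c_i^2n_i\le T/((1-\gamma)H)$ have weight at least $\gamma H$. By (8), some class contains a set $A$ of $k$ such arms. Define $\Delta$ by $t(\Delta)=T/((1-\gamma)H)$, so that

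$$\Delta\ge(1-6\gamma)\sqrt{H\ln K/(2T)}.$$

Hide one regular arm $I$ among Δ-decoys in $A$. Provided $c_{\max}\Delta\le\gamma$, Lemma 9 gives $\mathbb Ey_I\le\gamma B$.

In (a), this proviso follows from $T\ge K_0C\ln K$. Use the Bernoulli arms from the proof of Theorem 7, with capacity $B$ on $A$ and zero elsewhere. The regret is at least $(1-\gamma)B\Delta$, as required.

In (b), let $T$ be the larger of $\sqrt B$ and the design's cost, so that $\Delta\to0$. Let the regular version of each arm in $A$ have density $\theta_J$, give all other arms density $\theta_0$, and open $A$. By (8), the design spends at most $\gamma T$ on $A$. By (10), the regret is at least

$$d'\big((1-\gamma)T-\sqrt B\big)+(1-2\gamma)B\Delta\ \ge\ (1-8\gamma)\Big(dT+B\sqrt{\frac{H\ln K}{2T}}\Big)-d\sqrt B,$$

and (11) applies.

For (c), take $\gamma=1/20$ and define $\Delta$ by $t(\Delta)=\tau$, so that $\Delta\le\gamma$. Choose a set $A$ of $k$ arms and then $I\in A$ uniformly. All arms are Bernoulli with mean $\frac12$, except that those in $A\setminus\{I\}$ are Δ-decoys. Capacities are $B$ on $A$ and zero elsewhere. Given the decoys, $I$ is uniform on the other arms and independent of the exploration. Hence $P(n_I\le\tau)\ge(\lfloor N/2\rfloor-k)/N\ge\frac12-\gamma$. By Lemma 9, applied given $A$, the regret is at least $(\frac12-2\gamma)B\Delta\ge\frac B5\sqrt{\ln K/\tau}$. □

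Table 1 summarises the leading constants. For equal costs, the fixed design in this proof is, up to rounding, the bounded ε-first algorithm of [14]. Part (b) thus also gives that algorithm's sharp worst-case regret under optimal tuning.

| Exploration | Curation regret, in units of $B\sqrt{H\ln K/T}$ | Hiring regret, in units of $(dHB^2\ln K)^{1/3}$ |
|---|---|---|
| Best fixed design | $1/\sqrt2$ | $3/2$ |
| **Lottery (optimal)** | $1/\sqrt6$ | $(3/16)^{1/3}\approx0.572$ |

*Table 1: Leading constants of the worst-case regret as $K\to\infty$.*

With unit costs, Successive Rejects [1] gives each of the first $\lfloor N/2\rfloor$ eliminated arms at most $1+2T/(N\,l(N))$ pulls, where $l(N)=\frac12+\sum_{j=2}^N\frac1j$. For $T\ge100N\,l(N)\ln K$, part (c) shows that its curation regret is $\Omega\big(B\sqrt{N\ln N\ln K/T}\big)$. It therefore needs $\Omega(\ln N)$ times the trial budget of either uniform or lottery exploration. This gives a worst-case explanation for the behaviour reported in [14].

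Our results also apply to bandits without limits.

**Corollary 12.** *Consider $N$ arms with rewards in $[0,1]$ and at most $T$ pulls, where $N\to\infty$ and $T/(N\ln N)\to\infty$. The minimax simple regret of non-adaptive randomised designs is $(1+o(1))\sqrt{N\ln N/(6T)}$. That of fixed designs is $(1+o(1))\sqrt{N\ln N/(2T)}$.*

**Proof.** Take $c_i=1$, $B=1$ and $K=N$. The upper bounds are the case $L_i=1$ of Theorems 1 and 11(a). The lower bounds in Theorems 7 and 11(a) use only capacities $0$ and $B$. On such instances, a non-adaptive selection procedure yields a curation algorithm with the same guarantee. We replace the observations of unavailable arms by zeros, and spend the budget on the recommended arm if it is available. □

## 7. Conclusions and Future Work

We determined the best way to explore a large bounded MAB before its task limits are known. With a separate trial budget, adaptivity brings no first-order gain, while trials of random length save two thirds of the budget. When trials are part of the project, a pilot followed by a lottery attains the optimal coefficient of $B^{2/3}$.

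These results have limitations. First, the constants are asymptotic in $K$. Theorem 1 holds for finite markets, but its relative correction of order $1/\sqrt{\ln K}$ decays slowly, and we have not measured the gain on real data. Second, the guarantees concern expected regret, since the lottery accepts an occasional larger error in exchange for cheaper trials. Finally, the hiring constant is sharp for rewards of unit range. If all rewards are known to lie in $[0,1]$, arms with means near the endpoints have smaller variance, and we leave open the exact constant in that case for general costs and $d$.
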